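\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Exact finite-size cavity equations for directed networks\\ with nonnegative or symmetric unimodal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cavity method for directed networks treats the couplings of a node as independent of the eigenvector entries that they multiply. This step is normally justified for infinitely large, locally tree-like graphs. We ask what it computes on a finite network with cycles. For a random matrix with independent rows, we formulate cavity equations that contain one uniform random number per node, and we denote their eigenvalue by $\Lambda$. We prove two identities that hold for every size and every wiring. First, for nonnegative couplings $\Lambda$ has exactly the distribution of the leading eigenvalue, including the stochastic outliers created by oriented rings. Second, for independent couplings with symmetric unimodal distributions, the probability that an odd number of real eigenvalues exceeds $d>0$ is exactly half the probability that $\Lambda$ exceeds $d$. On a fixed strongly connected graph, with independent couplings that have densities, both identities extend to eigenvectors. We deduce comparison inequalities between networks. For centred Gaussian couplings, we also find the lowest stability threshold that any wiring can attain at a given spectral radius of its adjacency matrix.
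\end{abstract}
\maketitle

\section{Introduction}
Whether an ecosystem, a neural circuit or a financial market recovers from a small shock depends on who interacts with whom. Since the work of May \cite{May}, this dependence has been studied with the linear model
\begin{equation}
\partial_t y_j(t)=-d\,y_j(t)+\sum_{k=1}^n y_k(t)B_{kj}, \label{eq:dyn}
\end{equation}
where $d>0$ is a decay rate and $\bB$ is a random matrix. Typically $B_{jk}=C_{jk}J_{jk}$, with $\bC$ the adjacency matrix of a directed graph and $J_{jk}$ random couplings. The system is stable when all eigenvalues of $\bB$ have real parts smaller than $d$.

Neri and Metz \cite{NM}, building on Ref.~\cite{NM16}, analysed this model on directed random graphs with mean degree $c$ and degree correlation coefficient $\rho$. They start from the eigenvalue equation
\begin{equation}
\lambda R_j=\sum_{k=1}^n B_{jk}R_k \label{eq:eig}
\end{equation}
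and treat the $B_{jk}$ on the right-hand side as independent of the $R_k$. This {\it cavity assumption} turns Eq.~(\ref{eq:eig}) into a recursive distributional equation, which predicts an outlier at $c(\rho+1)\langle J\rangle$ and a spectral boundary of radius $\sqrt{c(\rho+1)\langle J^2\rangle}$. Their argument for the assumption requires an infinitely large, locally tree-like and oriented graph. Oriented rings, which make the leading eigenvalue random, are added afterwards as a separate effect.

On a finite graph with cycles the assumption is false, since $\vec R$ depends on every row of $\bB$. Nevertheless, the equations it leads to can still be written down. In this paper we ask: {\it what do the cavity equations compute on a finite network with cycles?}

We find that they are exact for two classes of matrices with independent rows. For nonnegative couplings they give the full distribution of the leading eigenvalue (Theorem~\ref{th:E}). For symmetric unimodal couplings they give the distribution of the parity of the number of unstable modes (Theorem~\ref{th:S}), and two-sided bounds on the largest real eigenvalue (Theorem~\ref{th:count}). No limit is taken and no moments are assumed. On a fixed strongly connected graph, with independent couplings that have densities, there are corresponding identities for eigenvectors (Theorem~\ref{th:vec}). For signed couplings, the identities give no information on nonreal eigenvalues.

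Two aspects are unexpected. First, the cavity method does not miss the oriented rings. For a random graph with independent rows, the finite-size cavity equations contain no graph at all, yet their sampling fluctuations reproduce the ring outliers. Second, a signed and non-normal problem reduces to a monotone one. With symmetric unimodal couplings, adding a link never lowers the probability of an odd number of unstable modes.

The rigorous results that we know of for such matrices are asymptotic. Outliers and spectral edges of sparse directed Erd\H{o}s-R\'enyi graphs are treated in Refs.~\cite{BCN,Coste,CZ}, and the second eigenvalue of the random walk on the directed configuration model in Ref.~\cite{BZ}. For matrices with a variance profile, the spectral radius is determined in Ref.~\cite{AEK} when the variances are comparable, and it is bounded from above in Ref.~\cite{HL} for a class of sparse profiles. Exact formulas for real eigenvalues and for signs of characteristic polynomials exist in the real Ginibre ensemble \cite{EKS,TZ}, where they rest on orthogonal invariance.

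Three earlier ideas are closer in method. Replacing the links of a node by one random threshold is Sellke's construction for epidemics \cite{Sellke}, and Kuulasmaa \cite{Kuulasmaa} compares percolation models one node at a time. Theorem~\ref{th:E} can be read as a spectral counterpart of these results. Cohen and Newman \cite{CN} reduce a row of stable variables to a single variable in products of independent matrices, where the independence is genuine. Lastly, our proof averages a signed Jacobian, as in Kac-Rice computations of Euler characteristics \cite{AT}. To our knowledge, the identities below are new.

The paper is organized as follows. Section~\ref{sec:setup} defines the matrices and the cavity equations, and Sec.~\ref{sec:results} states the identities. Section~\ref{sec:stab} applies them to linear stability, Sec.~\ref{sec:ex} works out examples, and Sec.~\ref{sec:disc} contains a discussion. The proofs are in Appendices~\ref{app:H}-\ref{app:cor}.

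\subsection{Notation}
Averages are denoted by $\langle\cdot\rangle$, the spectral radius of a matrix by $r(\cdot)$, and $\{1,\ldots,n\}$ by $[n]$. Inequalities between vectors, and $|\vec x|$, are meant entrywise. We abbreviate $d\mathbf 1_n-\bB$ as $d-\bB$, and we write $\ln_+x=\max\{\ln x,0\}$. An oriented ring is a directed cycle of any length $\ell\geq1$.

\section{System setup and definitions}\label{sec:setup}
\subsection{Networks with independent rows}
A random variable is {\it symmetric unimodal} if its distribution is a mixture of uniform distributions on intervals $[-w,w]$ with $w\geq0$. Equivalently, apart from a possible atom at the origin, it has an even density that is nonincreasing in $|x|$ \cite{DJ}. The centred Gaussian, uniform, Laplace and Cauchy distributions are examples.

Throughout, the rows $\vec B_1,\ldots,\vec B_n$ of the real matrix $\bB$ are independent. They need not be identically distributed, and diagonal entries are allowed. We consider two classes.
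\begin{itemize}
\item[(E)] {\it Excitatory networks.} All entries of $\bB$ are nonnegative.
\item[(S)] {\it Sign-symmetric networks.} $B_{jk}=W_{jk}V_{jk}$, where the $V_{jk}$ are i.i.d.\ uniform on $[-1,1]$, and $\mathbf W$ is a nonnegative matrix with independent rows that is independent of $\mathbf V$.
\end{itemize}
Class (S) contains every matrix with independent symmetric unimodal entries. The underlying graph can be fixed and arbitrary, or random with independent rows. For the configuration model, the results apply conditionally on the graph.

\subsection{Cavity equations at finite size}
For a {\it deterministic} vector $\vec y>0$, the input to node $j$ has the distribution function and the quantiles
\begin{equation}
F_j(t;\vec y)=\Prob\big(|\vec B_j\cdot\vec y|\leq t\big),\qquad Q_j(u;\vec y)=\inf\{t\geq0:F_j(t;\vec y)>u\},
\end{equation}
where $u\in(0,1)$. Let $U_1,\ldots,U_n$ be i.i.d.\ uniform on $(0,1)$. The cavity assumption says that each node draws its input independently from $F_j(\cdot\,;\vec y)$, as if $\vec y$ were fixed. This gives the {\it finite-size cavity equations}
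\begin{equation}
\lambda\,y_j=Q_j(U_j;\vec y),\qquad j\in[n]. \label{eq:cav}
\end{equation}
We define the {\it cavity eigenvalue} as $\Lambda=\Lambda(\vec U)$, where
\begin{equation}
\Lambda(\vec u)=\inf_{\vec y>0}\ \max_{j\in[n]}\ \frac{Q_j(u_j;\vec y)}{y_j}. \label{eq:Lambda}
\end{equation}
In both classes $Q_j$ is homogeneous of degree one and nondecreasing in $\vec y$ (Appendix~\ref{app:H}). Hence, Eq.~(\ref{eq:Lambda}) is the Collatz-Wielandt formula of nonlinear Perron-Frobenius theory \cite{LN}.

If Eq.~(\ref{eq:cav}) has a solution $\vec y>0$, then $\lambda=\Lambda$. Indeed, $\Lambda\leq\lambda$ is immediate. Any $\vec y\,'>0$ can be rescaled so that $\vec y\,'\geq\vec y$ with equality at some node $j$, and then $Q_j(U_j;\vec y\,')\geq\lambda y'_j$.

\subsection{Spectral observables}
In class (E), the leading eigenvalue of $\bB$ is $\lambda_1=r(\bB)$, and the system is stable if and only if $\lambda_1<d$.

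In class (S), we denote the positive real eigenvalues by $\lambda_{(1)}>\lambda_{(2)}>\cdots$. They are almost surely simple (Appendix~\ref{app:gen}), and we set $\lambda_{(1)}=0$ if there are none. Let $N(d)$ be the number of real eigenvalues larger than $d$. Since nonreal eigenvalues come in pairs, $N(d)$ has the same parity as the number of unstable modes. Almost surely, it is odd if and only if $\det(d-\bB)<0$.

\section{Spectral properties of finite directed networks}\label{sec:results}
\subsection{Leading eigenvalue of excitatory networks}
\begin{theorem}\label{th:E}
In class (E), $\lambda_1$ and $\Lambda$ have the same distribution.
\end{theorem}
Thus, the probability that Eq.~(\ref{eq:dyn}) is stable equals $\Prob(\Lambda<d)$.

\subsection{Real eigenvalues of sign-symmetric networks}
\begin{theorem}\label{th:S}
In class (S), for every $d>0$,
\begin{equation}
\Prob\big(N(d)\ \text{is odd}\big)=\tfrac12\,\Prob(\Lambda>d). \label{eq:parity}
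\end{equation}
\end{theorem}
The system is therefore unstable with probability at least $\frac12\Prob(\Lambda>d)$. Parity alone does not exclude pairs of real eigenvalues far beyond $\Lambda$. The next result controls such pairs.

\begin{theorem}\label{th:count}
In class (S), for every $d>0$,
\begin{equation}
\tfrac12\Prob(\Lambda>d)\leq\Prob(\lambda_{(1)}>d)\leq\langle N(d)\rangle\leq\tfrac12\Prob(\Lambda>d)+\tfrac n2\big\langle\ln_+(\Lambda/d)\big\rangle. \label{eq:count}
\end{equation}
Consequently, for every $m>0$,
\begin{equation}
\tfrac12\langle\Lambda^m\rangle\leq\langle\lambda_{(1)}^m\rangle\leq\tfrac12\Big(1+\frac nm\Big)\langle\Lambda^m\rangle. \label{eq:mom}
\end{equation}
\end{theorem}
For $m\gg\ln n$, the quantities $\langle\lambda_{(1)}^m\rangle^{1/m}$ and $\langle\Lambda^m\rangle^{1/m}$ thus agree up to a factor $1+o(1)$, uniformly over all wirings.

\subsection{Right eigenvectors}
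To a positive eigenvalue $\lambda$ with right eigenvector $\vec R$ we associate the {\it ranks}
\begin{equation}
u_j(\lambda,\vec R)=F_j\big(\lambda|R_j|;|\vec R|\big),\qquad j\in[n].
\end{equation}
The rank $u_j$ locates the actual input to node $j$ within the distribution that a freshly drawn row would produce. In class (E), the rank of the leading eigenpair is the probability that redrawing row $j$ lowers $\lambda_1$. Each rank depends on the whole matrix.

\begin{theorem}\label{th:vec}
Let $B_{jk}=C_{jk}J_{jk}$, where $\bC$ is a fixed strongly connected graph with $n\geq2$, and the $J_{jk}$ are independent and have densities.

(a) If the $J_{jk}$ are positive, then the $n$ ranks of the leading eigenpair are independent and uniform on $(0,1)$. If moreover the densities are positive on $(0,\infty)$, then the leading eigenpair is, up to normalization, the unique positive solution of Eq.~(\ref{eq:cav}) with $\vec U$ equal to these ranks.

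(b) If the $J_{jk}$ are symmetric unimodal, then for every continuous $f$ on $[0,1]^n$,
\begin{equation}
\Big\langle\sum_{i:\lambda_{(i)}>0}(-1)^{i-1}f\big(\vec u(\lambda_{(i)},\vec R_{(i)})\big)\Big\rangle=\frac12\int_{[0,1]^n}{\rm d}\vec u\,f(\vec u). \label{eq:alt}
\end{equation}
\end{theorem}
In case (a), the ranks have exactly the joint distribution that they would have if $\vec R$ were independent of $\bB$. This is the form of the cavity assumption that survives in the presence of cycles.

\section{Stability of systems on networks with cycles}\label{sec:stab}
\subsection{Comparing two networks}
Since $\Lambda$ increases with the quantiles $Q_j$, Theorems~\ref{th:E} and \ref{th:S} let us compare networks one node at a time.

\begin{corollary}\label{cor:comp}
Let $\bB$ and $\bB'$ belong to the same class, and let $F_j(t;\vec y)\geq F'_j(t;\vec y)$ for all $j$, $t$ and $\vec y>0$. Then, for every $d>0$, $\Prob(\lambda_1>d)\leq\Prob(\lambda'_1>d)$ in class (E), and $\Prob(N(d)\text{ odd})\leq\Prob(N'(d)\text{ odd})$ in class (S).
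\end{corollary}
In class (S) the hypothesis holds whenever $\mathbf W\leq\mathbf W'$ entrywise (Appendix~\ref{app:H}). Hence, adding nodes, adding links or amplifying couplings never lowers the probability of an odd number of unstable modes. This is an exact, finite-size version of May's principle that complexity works against stability.

\subsection{Excitatory networks with equal indegrees and outdegrees}
The graphs with perfect degree correlations in Ref.~\cite{NM} satisfy $K^{\rm in}_j=K^{\rm out}_j$. The next bound holds for every wiring of this kind.

\begin{corollary}\label{cor:bal}
Let $\bC$ be a fixed graph with $K^{\rm in}_j=K^{\rm out}_j=K_j\geq1$ and mean degree $c$. Let the couplings be i.i.d.\ and positive, and let $\ln J$ have a log-concave density. With $s_j=\sum_kB_{jk}$, it holds for every $d>0$ that
\begin{equation}
\Prob(\lambda_1>d)\geq\Prob\Big(\prod_{j=1}^n s_j^{K_j/(cn)}>d\Big). \label{eq:bal}
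\end{equation}
\end{corollary}
Lognormal, gamma and Pareto couplings satisfy the hypothesis. The bound does not hold sample by sample. For instance, the matrix with rows $(\epsilon,1)$ and $(\epsilon^2,\epsilon)$ has $\lambda_1=2\epsilon$, whereas $\sqrt{s_1s_2}>\sqrt\epsilon$.

For $c$-regular graphs, the product in Eq.~(\ref{eq:bal}) converges to $\exp\langle\ln(J_1+\cdots+J_c)\rangle$ as $n\to\infty$. For exponential couplings of mean one, this is $\exp[\Gamma'(c)/\Gamma(c)]>c-\frac12$. Hence, with probability tending to one, no $c$-regular wiring brings $\lambda_1$ more than $\frac12$ below the outlier $c$ predicted for random graphs.

\subsection{The most stable wiring}
For centred couplings on random graphs, Ref.~\cite{NM} predicts the threshold $d=\sqrt{\kappa\langle J^2\rangle}$, where $\kappa=c(\rho+1)$ is the limiting spectral radius of $\bC$. We determine how far a different wiring with the same $\kappa$ can lower the threshold.

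\begin{corollary}\label{cor:best}
Let the couplings be i.i.d.\ copies of $J=\sigma Z$, where $Z$ is standard Gaussian, $\sigma>0$ is independent of $Z$, and $v^2={\rm var}[\ln|J|]<\infty$. Let $\bC$ be a fixed graph with $\kappa=r(\bC)>0$, whose shortest oriented ring has length $g$, and set
\begin{equation}
d_\ast(\kappa)=\sqrt\kappa\;e^{\langle\ln|J|\rangle}.
\end{equation}
(a) If $d=e^{-t}d_\ast(\kappa)$ with $t>0$, then the system has a real unstable mode with probability at least $\frac12t^2/(t^2+v^2/g)$.

(b) If $\langle J^2\rangle<\infty$, then for every $\kappa_0\geq1$ there is a sequence of strongly connected oriented graphs with $\kappa\to\kappa_0$ on which the system is stable with probability tending to one, for every $d>d_\ast(\kappa_0)$.
\end{corollary}
Thus, $d_\ast$ is the lowest threshold for stability with high probability that any wiring can attain. The best wiring replaces the root mean square of the couplings by the geometric mean of their moduli. For Gaussian couplings, with $\gamma$ Euler's constant,
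\begin{equation}
d_\ast=\frac{e^{-\gamma/2}}{\sqrt2}\sqrt{\kappa\langle J^2\rangle}\approx0.53\sqrt{\kappa\langle J^2\rangle}.
\end{equation}
For $\kappa_0>1$, the optimal graphs in (b) contain many nondirected cycles of length four. Reference~\cite{NM} closes with the expectation that small cycles generally reduce stability. At fixed $\kappa$, they can also lower the threshold well below the value predicted for random graphs.

\section{Examples}\label{sec:ex}
\subsection{Random graphs and oriented rings}
Fix numbers $K^{\rm in}_j$ and $K^{\rm out}_j$, each with sum $cn$. Let node $j$ send $K^{\rm out}_j$ links with i.i.d.\ couplings, which are nonnegative or symmetric unimodal. Each link chooses its target $k$ independently with probability $K^{\rm in}_k/(cn)$, so that indegrees are prescribed on average. Self-links and parallel links are kept.

The rows are independent, and $Q_j(u;\vec y)$ is the $u$-quantile of
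\begin{equation}
\Big|\sum_{i=1}^{K^{\rm out}_j}J_iY_i\Big|,\qquad\text{with the $Y_i$ drawn independently from}\quad q(y)=\sum_{k=1}^n\frac{K^{\rm in}_k}{cn}\,\delta(y-y_k).
\end{equation}
Hence, Eq.~(\ref{eq:cav}) is the recursive distributional equation of Ref.~\cite{NM} for the moduli of the eigenvector entries, represented by a population of $n$ quantiles. No graph appears in it. By Theorem~\ref{th:E}, for nonnegative couplings it nevertheless gives the whole distribution of $\lambda_1$, including the part due to oriented rings.

We check this on a known case. Let all $B_{jk}$, including the diagonal ones, be i.i.d.\ Bernoulli variables with mean $c/n$, where $c<1$. Then $\lambda_1<1$ if and only if there is no oriented ring.

On the cavity side, $\Lambda<1$ means that $U_j<\Prob(\vec B_j\cdot\vec y<y_j)$ for some $\vec y>0$ and all $j$. If $y_j$ is the $k$-th largest entry, then this probability is at most $(1-c/n)^k$, with equality when the entries are distinct powers of $3$. With $T_1<\cdots<T_n$ the ordered values of $1-U_j$, Theorem~\ref{th:E} reads
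\begin{equation}
\Prob(\text{no oriented ring})=\Prob\big(T_k>1-(1-c/n)^k\ \text{for all }k\in[n]\big).
\end{equation}
The right-hand side is at least $\Prob(T_k>ck/n\text{ for all }k)$, which equals $1-c$ by Daniels' formula \cite{Daniels}. It also tends to $1-c$. Indeed, the $nT_k$ converge to the points $\tau_k$ of a Poisson process of unit rate, and $\Prob(\tau_k>ck\text{ for all }k)=1-c$ by the ballot theorem \cite{Takacs}.

Conditioning on the absence of self-links multiplies the limit by $e^c$. We recover the probability $(1-c)e^c$ that Ref.~\cite{NM} obtains by counting rings; see also Ref.~\cite{Coste}. In the cavity equations, the rings are encoded in the few most extreme members of the population.

\subsection{Gaussian and stable couplings}
Let the $B_{jk}$ be independent centred Gaussian variables with arbitrary variances $S_{jk}$. Then $Q_j(U_j;\vec y)=|Z_j|(\sum_kS_{jk}y_k^2)^{1/2}$, with i.i.d.\ standard Gaussian $Z_j$, and the cavity equations are linear in the $y_k^2$. The ordinary Collatz-Wielandt formula and Theorem~\ref{th:S} give
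\begin{equation}
\Lambda^2=r\big({\rm diag}(Z_j^2)\,\mathbf S\big),\qquad \Prob\big(\det(d-\bB)<0\big)=\tfrac12\Prob\big(\Lambda^2>d^2\big). \label{eq:gauss}
\end{equation}
In the real Ginibre ensemble $S_{jk}=1$, and $\Lambda^2$ is a chi-squared variable with $n$ degrees of freedom. For $\mathbf S=\langle J^2\rangle\bC$, replacing each $Z_j^2$ by its mean gives $\kappa\langle J^2\rangle$, the squared spectral boundary of Ref.~\cite{NM}.

Similarly, on a fixed graph with i.i.d.\ symmetric $\alpha$-stable couplings, or positive strictly $\alpha$-stable couplings,
\begin{equation}
\Lambda^\alpha=r\big({\rm diag}(|J_j|^\alpha)\,\bC\big),
\end{equation}
with one independent coupling $J_j$ per node.

\subsection{Examples outside the two classes}
Corollary~\ref{cor:comp} fails for the bimodal couplings $J=\pm1$ with equal probabilities. For $d<1$, the number $N(d)$ is odd with probability $\frac12$ on an oriented triangle. On two oriented triangles that share one node, the nonzero eigenvalues solve $\lambda^3=\pm1\pm1$, and the probability drops to $\frac14$.

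Theorem~\ref{th:S} also needs independent rows. For a single nondirected link with $B_{12}=B_{21}=J$, the number $N(d)$ is odd with probability $\Prob(|J|>d)$, which can exceed $\frac12$.

\section{Discussion}\label{sec:disc}
We have shown that the cavity assumption has an exact meaning on finite directed networks with nonnegative or symmetric unimodal couplings. The reason is not a tree-like structure. The dependence between couplings and eigenvector enters through a Jacobian, which is linear in each row, so that independent rows can be averaged separately. The price is that solutions are counted with signs. For excitatory networks there is only one positive solution, and nothing is lost. For sign-symmetric networks one obtains an alternating sum over real eigenvalues.

This also marks the limits of the theory. For signed couplings it cannot certify an instability with probability above $\frac12$, and it does not see oscillatory instabilities. Couplings of both signs with a nonzero mean are not covered, because the cavity equations are then no longer monotone. It would be interesting to know whether, in class (S), the spectral radius $r(\bB)$ stochastically dominates $\Lambda$. The two have the same distribution on an oriented ring.

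\appendix
\section{Smoothed input distributions}\label{app:H}
\subsection{Symmetric unimodal variables}
Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem, see Ref.~\cite{DJ}), and so are mixtures. Hence, in class (S), $\vec B_j\cdot\vec x$ is symmetric unimodal for each $\vec x\in\mathbb R^n$, and its distribution depends only on $|\vec x|$.

If $X$ is symmetric unimodal, then $\Prob(|X+s|\leq t)$ is nonincreasing in $|s|$, as one checks for uniform $X$. Conditioning on $\mathbf W$ and $V_{jk}$, we find that $F_j(t;\vec y)$ does not increase when $W_{jk}$ or $y_k$ increases. The same holds if an independent symmetric unimodal variable is added to $\vec B_j\cdot\vec y$. In class (E), monotonicity in $\vec y$ is evident.

\subsection{Averaging the Jacobian}
In class (S), let $\psi(s)=\tanh s$, and let $\vec x$ range over the vectors without zero entries. In class (E), let $\psi(s)=\tanh^2s$ for $s>0$ and $\psi(s)=0$ otherwise, and let $\vec x>0$. For $\lambda>0$, define
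\begin{equation}
\Psi_j(\lambda,\vec x)=\psi(\lambda x_j-\vec B_j\cdot\vec x),\qquad H_j(\lambda,\vec x)=\langle\Psi_j(\lambda,\vec x)\rangle.
\end{equation}

We claim that $H_j$ is continuously differentiable, with $\nabla H_j=\langle\nabla\Psi_j\rangle$. Since $\psi'$ is bounded and continuous, only the terms $B_{jk}\psi'(\lambda x_j-\vec B_j\cdot\vec x)$ need attention. In class (E) they vanish unless $B_{jk}<\lambda x_j/x_k$, so they are locally bounded. In class (S), the average over $V_{jk}$ alone is continuous in $(\lambda,\vec x)$. For $W_{jk}=w>0$ and any $s$, it is dominated by
\begin{equation}
\frac1{2w}\int_{-w}^w{\rm d}b\,|b|\,\psi'(s-bx_k)\leq\frac1{|x_k|}.
\end{equation}
Thus $\langle|\nabla\Psi_j|\rangle$ is locally bounded and $\langle\nabla\Psi_j\rangle$ is continuous. The claim follows by integrating along coordinate segments and using Fubini's theorem.

We use two $n$-dimensional {\it slices}: the slice $\lambda=d$, with coordinates $(x_1,\ldots,x_n)$, and the slice $x_1=L>0$, with coordinates $(\lambda,x_2,\ldots,x_n)$. Let $D$ denote the Jacobian matrix on either slice. Row $j$ of $D\vec\Psi$ depends only on $\vec B_j$. Each term in the Leibniz expansion of its determinant is therefore a product of independent integrable factors, and
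\begin{equation}
\langle\det D\vec\Psi\rangle=\det D\vec H. \label{eq:jac}
\end{equation}

In class (S), flipping the sign of $x_k$ flips the sign of $H_k$ and leaves the other $H_j$ unchanged. This changes the sign of one row and one column of $D\vec H$. Hence, $\det D\vec H$ takes the same value at $\vec x$ and at $|\vec x|$.

\subsection{Monotonicity and injectivity}
For $\vec y>0$, the following properties hold in both classes:
\begin{itemize}
\item[(i)] $H_j(\lambda,\vec y)$ is nonincreasing in $y_k$ for $k\neq j$;
\item[(ii)] if $H_j>0$, then $\sum_ky_k\,\partial_{y_k}H_j>0$ and $\partial_\lambda H_j>0$;
\item[(iii)] $0\leq H_j(\lambda,\vec y)\leq\lambda y_j$;
\item[(iv)] $\lim_{t\to\infty}H_j(\lambda,t\vec y)=\Prob(|\vec B_j\cdot\vec y|<\lambda y_j)$.
\end{itemize}
To see this, write $X=\vec B_j\cdot\vec y$ and $a=\lambda y_j$. The two derivatives in (ii) equal $\langle(a-X)\psi'(a-X)\rangle$ and $y_j\langle\psi'(a-X)\rangle$. In class (E), all four properties follow because $\psi$ increases from $0$ to $1$, $\psi(s)\leq s$ for $s\geq0$, and $\psi'>0$ exactly on $(0,\infty)$.

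In class (S), we have $H_j=\Prob(|X+\eta|\leq a)$, where $\eta$ is independent of $X$ and has the symmetric unimodal density $\psi'/2$. This gives (i) and $H_j\geq0$. It also gives (iv), since $X$ has no atom at $\pm a$. The upper bound in (iii) follows from $\langle\psi(-X)\rangle=0$ and $\psi'\leq1$. For (ii) it suffices to take $X$ uniform on $[-w,w]$, the case $w=0$ being trivial. Since $s\psi'(s)$ is odd,
\begin{equation}
\int_{a-w}^{a+w}{\rm d}s\,s\psi'(s)=\int_{|a-w|}^{a+w}{\rm d}s\,s\psi'(s)>0.
\end{equation}

\begin{lemma}\label{lem:inj}
Consider the part $\vec y>0$ of either slice. On the open set where $\vec H>0$, the map $\vec H$ is injective and $\det D\vec H>0$. Elsewhere $\det D\vec H=0$.
\end{lemma}
\begin{proof}
If $H_j=0$, then $H_j$ is at a minimum, so row $j$ of $D\vec H$ vanishes.

If $\vec H>0$, then by (i) and (ii) the matrix $M_{jk}=\partial_{y_k}H_j$ has nonpositive off-diagonal entries and satisfies $\mathbf M\vec y>0$. Such a matrix has a positive determinant and a nonnegative inverse \cite{BP}. On the first slice $D\vec H=\mathbf M$. On the second slice, Cramer's rule gives $\det D\vec H=\det\mathbf M\;[\mathbf M^{-1}\partial_\lambda\vec H]_1>0$.

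Take two distinct points $(\lambda,\vec y)$ and $(\lambda',\vec y\,')$ of one slice at which $\vec H>0$. We can label them so that $\lambda'\geq\lambda$ and $t=\max_ky'_k/y_k\geq1$, with at least one of these inequalities strict. Let the maximum be attained at $j$. By (i) and (ii),
\begin{equation}
H_j(\lambda',\vec y\,')\geq H_j(\lambda',t\vec y)>H_j(\lambda,\vec y),
\end{equation}
which proves injectivity.
\end{proof}

\section{Generic properties of sign-symmetric networks}\label{app:gen}
\begin{lemma}\label{lem:gen}
In class (S), the following statements hold almost surely.

(a) For a fixed positive diagonal matrix $\boldsymbol\Delta$, all principal submatrices of $\boldsymbol\Delta-\bB$ are invertible.

(b) The nonzero eigenvalues of each principal submatrix of $\bB$ are simple.

(c) Under the hypotheses of Theorem~\ref{th:vec}(b), eigenvectors of nonzero real eigenvalues of $\bB$ have no zero entries.
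\end{lemma}
\begin{proof}
Condition on $\mathbf W$. The entries with $W_{jk}>0$ have a joint density, so a nonzero polynomial in them is almost surely nonzero. For (a), evaluate the minors at $\bB=0$.

For (b), it suffices to treat $\bB$ itself. Let $m$ be the largest number of nodes that can be covered by disjoint oriented rings. Then $\det(z-\bB)=z^{n-m}q(z)$, with $q$ monic of degree $m$. If $m\geq1$, the discriminant of $q$ is a nonzero polynomial in the entries. Indeed, it does not vanish for a matrix supported on such a cover whose rings have distinct nonzero spectral radii.

For (c), suppose that an eigenvector $\vec R$ has support $T\neq[n]$. By strong connectivity, some node $j\notin T$ has a link into $T$, and $\vec B_j\cdot\vec R=0$. The restriction of $\vec R$ to $T$ is an eigenvector of the principal submatrix on $T$. By (b), it is proportional to one of finitely many vectors that do not depend on $\vec B_j$. For each such vector with support $T$, the event $\vec B_j\cdot\vec R=0$ has probability zero.
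\end{proof}

\section{Proof of Theorems~\ref{th:E} and \ref{th:S}}\label{app:main}
On the slice $\lambda=d$, we evaluate in two ways the integral
\begin{equation}
I=\int_{\vec y>0}{\rm d}\vec y\ \det D\vec H(d,\vec y).
\end{equation}

\subsection{The cavity side}
By Lemma~\ref{lem:inj}, $I$ is the volume of the set of $\vec u>0$ in the image of $\vec H$. We show that this set is $\{\vec u\in(0,1)^n:\Lambda(\vec u)<d\}$. By the definition of $Q_j$, we have $\Lambda(\vec u)<d$ if and only if there is a $\vec y>0$ with
\begin{equation}
u_j<\Prob(|\vec B_j\cdot\vec y|<d\,y_j)\quad\text{for all }j. \label{eq:super}
\end{equation}
If $\vec u=\vec H(d,\vec y)>0$, then Eq.~(\ref{eq:super}) follows from (ii) and (iv).

Conversely, assume Eq.~(\ref{eq:super}). The set $\{\vec y>0:\vec H(d,\vec y)\geq\vec u\}$ is nonempty by (iv), and it is closed in $\mathbb R^n$ by (iii). Let $\vec y^{\,\ast}$ minimize $\sum_ky_k$ on this set. If $H_j(d,\vec y^{\,\ast})>u_j$ for some $j$, then by (i) we could lower $y_j^\ast$ slightly without leaving the set. Hence $\vec H(d,\vec y^{\,\ast})=\vec u$. We conclude that
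\begin{equation}
I=\Prob(\Lambda<d).
\end{equation}

\subsection{The matrix side}
For fixed $\bB$,
\begin{equation}
\det D\vec\Psi=\det(d-\bB)\prod_{j=1}^n\psi'\big([(d-\bB)\vec x]_j\big). \label{eq:fixed}
\end{equation}
The integral of its modulus over $\mathbb R^n$ is at most $2^n$, so we may exchange the integral with the average in Eq.~(\ref{eq:jac}).

In class (E), Eq.~(\ref{eq:fixed}) vanishes at $\vec y>0$ unless $\bB\vec y<d\vec y$, which forces $\lambda_1<d$. If $\lambda_1<d$, then $\det(d-\bB)>0$ and $(d-\bB)^{-1}$ maps the positive orthant into itself. The substitution $\vec\eta=(d-\bB)\vec y$ then shows that the integral over $\vec y>0$ equals one. Hence $I=\Prob(\lambda_1<d)$ for every $d>0$, which proves Theorem~\ref{th:E}.

In class (S), the same substitution shows that the integral of Eq.~(\ref{eq:fixed}) over $\mathbb R^n$ is $2^n\sgn\det(d-\bB)$. After averaging, each of the $2^n$ orthants contributes $I$. Therefore
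\begin{equation}
\langle\sgn\det(d-\bB)\rangle=\Prob(\Lambda<d).
\end{equation}
By Lemma~\ref{lem:gen}(a), the left-hand side equals $1-2\Prob(N(d)\text{ odd})$ and is continuous in $d>0$. Thus $\Lambda$ has no atoms on $(0,\infty)$, and Theorem~\ref{th:S} follows.

\section{Proof of Theorem~\ref{th:count}}\label{app:count}
The first two inequalities in Eq.~(\ref{eq:count}) follow from Theorem~\ref{th:S} and Markov's inequality. For the third, set $p(s)=\frac12\Prob(\Lambda>s)$ and fix $0<s<s'$. We pass from $s-\bB$ to $s'-\bB$ by raising one diagonal entry at a time.

In step $j$, let $t\in[s,s']$ be the value being raised. By the Schur formula, the determinant equals $\alpha_j(t-X_j)$. Here $\alpha_j$ is the minor without row and column $j$, and $X_j=\vec B_j\cdot\vec x$ for a vector $\vec x$ determined by the other rows. The sign goes from positive to negative only if $\alpha_j<0$ and $s<X_j<s'$.

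Given the other rows, $X_j$ is symmetric unimodal. Its density at $x>0$ is thus at most $1/(2x)$, so $s<X_j<s'$ has conditional probability at most $\frac12\ln(s'/s)$.

Moreover, $\alpha_j$ has the sign of $\det(s-\tilde\bB)$, where $\tilde\bB$ is obtained from $\bB$ by multiplying rows $1,\ldots,j-1$ by $s/s'$ and row $j$ by zero. These operations do not increase $\Lambda$. Hence, Theorem~\ref{th:S} gives $\Prob(\alpha_j<0)\leq p(s)$.

Summing over $j$, the probability that $\det(s-\bB)>0>\det(s'-\bB)$ is at most $\frac n2p(s)\ln(s'/s)$. The opposite sign change is more likely by exactly $p(s)-p(s')$. Therefore
\begin{equation}
\Prob\big(\det(s-\bB)\det(s'-\bB)<0\big)\leq p(s)-p(s')+n\,p(s)\ln(s'/s).
\end{equation}
We sum this bound over consecutive points of the grid $de^{i\delta}$, $i=0,1,\ldots$, and let $\delta\to0$. By Lemma~\ref{lem:gen}, the number of sign changes along the grid converges almost surely to $N(d)$. Since $p$ is nonincreasing, Fatou's lemma yields
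\begin{equation}
\langle N(d)\rangle\leq p(d)+n\int_d^\infty\frac{{\rm d}s}s\,p(s),
\end{equation}
which is the last inequality in Eq.~(\ref{eq:count}). Multiplying Eq.~(\ref{eq:count}) by $md^{m-1}$ and integrating over $d>0$ gives Eq.~(\ref{eq:mom}).

\section{Proof of Theorem~\ref{th:vec}}\label{app:vec}
We work on the slice $x_1=L$. Let $\vec\eta$ be independent of $\bB$, with i.i.d.\ entries of density $\psi'$ in class (E) and $\psi'/2$ in class (S). Let $\bB^L$ be obtained by adding $\vec\eta/L$ to the first column of $\bB$, and let $\chi(z)=\det(z-\bB^L)$. The solutions of $\lambda\vec x-\bB\vec x=\vec\eta$ on the slice are the eigenpairs of $\bB^L$ that lie on the slice.

The Jacobian of the map $(\lambda,x_2,\ldots,x_n)\mapsto\lambda\vec x-\bB\vec x$ is the determinant of $\lambda-\bB^L$ with its first column replaced by $\vec x$. At an eigenpair, ${\rm adj}(z-\bB^L)\vec x=\chi(z)\vec x/(z-\lambda)$ for $z\neq\lambda$. The Jacobian there is thus
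\begin{equation}
[{\rm adj}(\lambda-\bB^L)\vec x]_1=L\chi'(\lambda).
\end{equation}
At most $n$ solutions have a nonzero Jacobian. The area formula, Fubini's theorem and Eq.~(\ref{eq:jac}) give, for bounded measurable $h$,
\begin{equation}
\Big\langle\sum_{(\lambda,\vec x)}\sgn[\chi'(\lambda)]\,h(\lambda,\vec x)\Big\rangle=\beta\int{\rm d}\lambda\,{\rm d}x_2\cdots{\rm d}x_n\ h\,\det D\vec H. \label{eq:area}
\end{equation}
The sum runs over these eigenpairs, with $\beta=1$ in class (E) and $\beta=2^{-n}$ in class (S).

We also need the following limit. If $\lambda^L\to\lambda>0$ and $\vec y^{\,L}\to\vec y>0$ as $L\to\infty$, then
\begin{equation}
H_j(\lambda^L,L\vec y^{\,L})\to F_j(\lambda y_j;\vec y). \label{eq:lim}
\end{equation}
This holds by dominated convergence, because $\vec B_j\cdot\vec y$ has no atoms.

\subsection{Excitatory networks}
The matrix $\bB^L$ is nonnegative and irreducible. By the Perron-Frobenius theorem, the sum in Eq.~(\ref{eq:area}) has exactly one term, and its sign is positive. Taking $h=f(\vec H)$ and using Lemma~\ref{lem:inj}, we find that the value of $\vec H$ at this eigenpair has density one on a subset of the unit cube. Since the total mass is one, it is uniform on the cube.

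As $L\to\infty$, the leading eigenpair of $\bB^L$, normalized by $R_1=1$, converges to that of $\bB$. By Eq.~(\ref{eq:lim}), the ranks are uniform on the cube.

Now let the densities be positive on $(0,\infty)$. Then $F_j$ is strictly increasing in $t>0$, so the definition of the ranks is equivalent to Eq.~(\ref{eq:cav}). Moreover, $Q_j$ is strictly increasing in $y_k$ whenever $C_{jk}=1$. Two positive solutions share the eigenvalue $\Lambda$. Rescale them so that $\vec y\,'\geq\vec y$ with equality at some node. Equality then propagates to the outneighbours of that node, and by strong connectivity to all nodes.

\subsection{Sign-symmetric networks}
The matrix $\bB^L$ satisfies the same hypotheses as $\bB$, on a larger graph. By Lemma~\ref{lem:gen}, each of its positive eigenvalues appears once in Eq.~(\ref{eq:area}), and the $i$-th largest has sign $(-1)^{i-1}$.

Fix $d>0$. Take $h=f(\vec H(\lambda,|\vec x|))$ for $\lambda>d$, and $h=0$ otherwise. The $2^{n-1}$ orthants of the slice contribute equally. By Lemma~\ref{lem:inj}, the right-hand side of Eq.~(\ref{eq:area}) equals $\frac12\int_{\Omega_L}{\rm d}\vec u\,f(\vec u)$ for a subset $\Omega_L$ of the unit cube that does not depend on $f$. Choosing $f=1$ and using Theorem~\ref{th:S} shows that
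\begin{equation}
{\rm vol}(\Omega_L)=2\,\Prob\big(\det(d-\bB^L)<0\big)\to\Prob(\Lambda>d)\qquad(L\to\infty).
\end{equation}

By Lemma~\ref{lem:gen}, the real eigenvalues of $\bB^L$ above $d$ converge almost surely to those of $\bB$, and so do their eigenvectors normalized by $R_1=1$. The sum in Eq.~(\ref{eq:area}) is bounded by $n\|f\|_\infty$. Hence, Eq.~(\ref{eq:lim}) gives
\begin{equation}
\bigg|\Big\langle\sum_{i:\lambda_{(i)}>d}(-1)^{i-1}f\big(\vec u(\lambda_{(i)},\vec R_{(i)})\big)\Big\rangle-\frac12\int_{[0,1]^n}{\rm d}\vec u\,f(\vec u)\bigg|\leq\frac12\|f\|_\infty\Prob(\Lambda\leq d).
\end{equation}

It remains to show that $\Lambda>0$. For each link $j\to k$, monotonicity in $\mathbf W$ gives $Q_j(u_j;\vec y)\geq q_{jk}y_k$, where $q_{jk}>0$ is the $u_j$-quantile of $|J_{jk}|$. Thus $\Lambda$ is at least the geometric mean of the $q_{jk}$ along any oriented ring. Letting $d\to0$ proves Eq.~(\ref{eq:alt}).

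\section{Proofs of the stability bounds}\label{app:cor}
\subsection{Corollary~\ref{cor:bal}}
We use an inequality of Yu \cite{Yu} and recall its proof. The condition $\sum_ke^{t_k+\ln J_k}\leq q$ defines a convex set in the variables $(t_k,\ln J_k)$. By Pr\'ekopa's theorem \cite{Prekopa}, marginals of log-concave functions are log-concave, so the probability of this event is log-concave in $\vec t$. It is also invariant under permutations of $\vec t$. Therefore it does not decrease when each $t_k$ is replaced by the mean of the $t_k$.

It follows that $Q_j(u;\vec y)\geq\bar y_j\,Q_j(u;\vec1)$, where $\bar y_j$ is the geometric mean of $\vec y$ over the outneighbours of $j$. Bounding the maximum over $j$ by an average with weights $K_j/(cn)$, we obtain
\begin{equation}
\max_j\ln\frac{Q_j(U_j;\vec y)}{y_j}\geq\sum_j\frac{K_j}{cn}\ln Q_j(U_j;\vec1)+\frac1{cn}\sum_{j,k}C_{jk}(\ln y_k-\ln y_j).
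\end{equation}
The last sum vanishes because $K^{\rm in}_j=K^{\rm out}_j$. The $Q_j(U_j;\vec1)$ are independent and distributed as the $s_j$. Theorem~\ref{th:E} now gives Eq.~(\ref{eq:bal}).

\subsection{Corollary~\ref{cor:best}}
For (a), we restrict to a strongly connected component with spectral radius $\kappa$, since its eigenvalues are eigenvalues of $\bB$. Let $\vec a>0$ satisfy $\bC\vec a=\kappa\vec a$, and let $\mu$ be the stationary distribution of the Markov chain $P_{jk}=C_{jk}a_k/(\kappa a_j)$. The mean return time $1/\mu_j$ is at least $g$.

Condition on the scales $\sigma_{jk}$, and let $\Lambda$ be the cavity eigenvalue of the resulting Gaussian matrix. Substituting $y_k^2=a_k\phi_k$ in Eq.~(\ref{eq:Lambda}) gives
\begin{equation}
\Lambda^2=\kappa\inf_{\vec\phi>0}\max_j\,Z_j^2\sum_kP_{jk}\sigma_{jk}^2\frac{\phi_k}{\phi_j}.
\end{equation}
As in the Friedland-Karlin inequality \cite{FK}, we average the logarithm over $\mu$ and apply Jensen's inequality. The terms $\ln\phi_k$ cancel by stationarity, which leaves
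\begin{equation}
\ln\Lambda\geq\tfrac12\ln\kappa+\sum_j\mu_j\ln|Z_j|+\sum_{j,k}\mu_jP_{jk}\ln\sigma_{jk}.
\end{equation}
The right-hand side has mean $\ln d_\ast(\kappa)$ and variance at most $v^2/g$. By Cantelli's inequality, it exceeds $\ln d_\ast(\kappa)-t$ with probability at least $t^2/(t^2+v^2/g)$. Averaging Theorem~\ref{th:S} over the scales proves (a).

For (b), take an oriented ring of length $\ell\geq3$ and replace one node by $M=\lceil\kappa_0^\ell\rceil$ parallel copies. Then $\kappa=M^{1/\ell}\to\kappa_0$ as $\ell\to\infty$. All oriented rings have length $\ell$ and share a node, so the nonzero eigenvalues of $\bB$ solve
\begin{equation}
\lambda^\ell=J_1\cdots J_{\ell-2}\sum_{i=1}^MJ'_iJ''_i.
\end{equation}
By Chebyshev's inequality, the sum has modulus at most $\ell\sqrt M$ with probability tending to one. The law of large numbers for $\sum_i\ln|J_i|$ then gives $r(\bB)\leq d_\ast(\kappa_0)+o(1)$ in probability, which proves (b).

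\end{document}
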